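# Quantum Universal Hypothesis Testing Beyond the Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum universal hypothesis testing, $m$ copies of an unknown state are tested against a nominal state $\rho$. The optimal type II error exponent was recently identified as the reverse sandwiched relative entropy. We determine the next two terms of the log error probability. The $\sqrt m$ term is governed by a $\chi^2$ quantile whose degrees of freedom count only the directions that commute with $\rho$. The following term has no classical counterpart. If $\rho$ has at least two distinct positive eigenvalues, the best worst-case loss relative to the first two terms is asymptotically $(\ln m)^2/(2\kappa)$, where $\kappa$ is the smallest gap between distinct eigenvalues of $\ln\rho$. One explicit test attains all three terms.

## 1 Introduction

The quantum Stein's lemma [1, 2] identifies the relative entropy as the best type II error exponent for discriminating two known states. Its refinements follow the classical pattern found by Strassen [3]: a correction of order $\sqrt m$ given by a Gaussian quantile [4, 5], then a correction $\frac12\ln m$ [6].

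In Hoeffding's universal problem [7], only the null distribution is known. Ignorance of the alternative costs nothing in the exponent. Harsha, Ravi and Koch [8] showed that Hoeffding's test pays for it at order $\sqrt m$, where a $\chi^2$ quantile replaces the Gaussian one. Their remainder is again $O(\ln m)$.

Grootveld, Yang, Chen, Gandikota and Pollack [9] formulated quantum universal hypothesis testing (QUHT) and obtained positive exponents from tomography. Their bounds for general states suppress a term of order $\sqrt m$ in the exponent, whereas their bound for a pure nominal state is exact. We ask how much of this suppressed term is unavoidable, which features of the nominal state determine it, and what comes after it.

The exponent itself has since been settled. Hayashi's quantum Sanov theorem [10] achieves the reverse sandwiched relative entropy $\hat D$ [11, 12]. Hayashi and Fang [13] proved that $\hat D$ is optimal against a phase orbit of alternatives. Ferrezuelo-Oteo, Vazquez-Vilar and Koch [14] proved that it is the largest unitarily invariant universal exponent. It also governs covariant tomography and testing with covariant measurements [15, 16]. To our knowledge, no expansion beyond first order is known for the universal problem.

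Our test uses Hayashi's measurement [10] with a different acceptance region. Its design is guided by quantum local asymptotic normality [17], which splits many copies of a state into a Gaussian variable and thermal oscillators, and by the photon-counting tests of [18]. The proofs do not rely on those two works.

## 2 Problem Setup

Let $\rho$ be a state of rank $d\ge2$ on a finite-dimensional space $\mathcal H$, with support projector $\Pi$. Its positive eigenvalues $p_1\ge\dots\ge p_d$ form $b$ *blocks* of equal values. The corresponding eigenspaces $\mathcal H_1,\dots,\mathcal H_b$, in decreasing order of eigenvalue, have dimensions $d_1,\dots,d_b$. Define

$$\nu=\sum_{a=1}^b d_a^2-1,\qquad \kappa=\min\{\ln(p_i/p_j):p_i>p_j\}\quad(\text{for } b\ge2).$$

Let $G$ be the group of unitaries commuting with $\rho$. We write $x^\lambda=\prod_i x_i^{\lambda_i}$ and $[x]_+=\max\{x,0\}$. For vectors, $\|\cdot\|$ is the Euclidean norm.

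### 2.1 Quantum Universal Hypothesis Testing

Given $\sigma^{\otimes m}$, we decide between $H_0:\sigma=\rho$ and $H_1:\sigma\ne\rho$. A decision rule is an operator $0\le M\le I$ representing acceptance of $H_0$. It may depend on $\rho$ but not on $\sigma$. Its errors are

$$\alpha(M)=1-\operatorname{Tr}[M\rho^{\otimes m}],\qquad \beta(M,\sigma)=\operatorname{Tr}[M\sigma^{\otimes m}].$$

Fix $\alpha\in(0,1)$ and define $q$ by $\Pr[\chi^2_\nu>q]=\alpha$. For $0<\omega<p_d$, let $\mathcal D_\omega$ be the set of states with $\Pi\sigma\Pi\ge\omega\Pi$. Let $\mathcal C_\omega$ be the subset of those that commute with $\rho$. Every full-rank state lies in some $\mathcal D_\omega$. Implied constants depend only on $\rho$, $\alpha$ and $\omega$.

### 2.2 The Exponent and Its Variance

For $\sigma\in\mathcal D_\omega$, take the block Cholesky factorization on $\mathcal H_1\oplus\dots\oplus\mathcal H_b$,

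$$\Pi\sigma\Pi=LSL^\dagger .$$

Here $S$ is block diagonal, and $L$ is block lower triangular with identity diagonal blocks. List the eigenvalues of $S$ as $s_1,\dots,s_d$, block by block and nonincreasing within each block. Set

$$\hat D=\sum_i p_i\ln\frac{p_i}{s_i},\qquad \hat V=\sum_i p_i\Big(\ln\frac{p_i}{s_i}-\hat D\Big)^2 .$$

The first expression is the principal-minor formula for $\hat D(\rho\|\sigma)$ [11, 12], and we take it as the definition. When $\sigma$ commutes with $\rho$, these are the usual relative entropy and its variance. The variance vanishes exactly when $\Pi\sigma\Pi$ is proportional to $L\rho L^\dagger$.

### 2.3 The Regret of a Decision Rule

Define the regret $R_m(M,\sigma)$ by

$$-\ln\beta(M,\sigma)=m\hat D-\sqrt{m\hat Vq}-R_m(M,\sigma).\tag{1}$$

A rule tuned to one alternative can exceed $\hat D$ there. Following [13, 14], pointwise converses therefore concern the orbit of the alternative:

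$$\bar R_m(M,\sigma)=\max_{U\in G}R_m(M,U\sigma U^\dagger).$$

The quantities $\hat D$ and $\hat V$ are constant on this orbit. The rules we construct are $G$-invariant, so for them $\bar R_m=R_m$.

## 3 Results

Table 1 summarizes the bounds on the regret. Theorem 3 shows that the $\sqrt m$ term in (1) cannot be uniformly improved. Proofs are in the appendix.

**Table 1.** Regret of QUHT.

| Nominal state | Alternatives | Regret | Result |
|---|---|---|---|
| Any | $\mathcal C_\omega$ | at most $O(1)$ | Theorem 1 |
| $b=1$ | $\mathcal D_\omega$ | at most $O(1)$ | Theorem 1 |
| $b\ge2$ | fixed $\sigma$ with $\hat V>0$ | $O(\ln m\ln\ln m)$ | Theorem 2 |
| $b\ge2$ | worst case in $\mathcal D_\omega$ | $\frac{\ln^2m}{2\kappa}+O(\ln m\ln\ln m)$, optimal | Theorems 2, 4 |

### 3.1 Commuting QUHT

Decompose $(\operatorname{supp}\rho)^{\otimes m}$ into isotypic components of $\prod_aU(\mathcal H_a)$, with projectors $Q_\mu$. The label $\mu\in\mathbb Z_{\ge0}^d$ has sum $m$ and is nonincreasing within each block. For a simple spectrum, $\mu$ is the classical type. Put

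$$z(\mu)_i=\frac{\mu_i-mp_i}{\sqrt{mp_i}}.$$

This vector lies in the cone $\mathcal K$ of vectors in $\mathcal Z=\{z:\sum_i\sqrt{p_i}z_i=0\}$ that are nonincreasing within blocks. Let $\Gamma$ be the probability measure on $\mathcal K$ with density proportional to

$$w(z)e^{-\|z\|^2/2},\qquad w(z)=\prod_{i<j,\;p_i=p_j}(z_i-z_j)^2 .$$

This limit law is familiar from the study of random words [19, 20]. We need it with a rate. Probabilities below are under $\rho^{\otimes m}$.

**Lemma 1 (Gaussian Approximation).** *Fix $r_0>0$. Uniformly over convex sets $A\subset\{z\in\mathcal Z:\|z\|\le r_0\}$,*

$$\Pr[z(\mu)\in A]=\Gamma(A)+O(m^{-1/2}).$$

*Under $\Gamma$, the variable $\|z\|^2$ has the $\chi^2_\nu$ distribution.*

**Theorem 1 (Commuting Alternatives).** *There are rules $M_m$ with $\alpha(M_m)\le\alpha$ and $R_m(M_m,\sigma)\le O(1)$ uniformly on $\mathcal C_\omega$. If $b=1$, this bound holds uniformly on $\mathcal D_\omega$.*

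### 3.2 Qubit QUHT

Let $\rho=\operatorname{diag}(p,1-p)$ with $\frac12<p<1$, so that $\nu=1$ and $\kappa=\ln\frac p{1-p}$. For an alternative with $\sigma_{11}=x$, we have $s=(x,\det\sigma/x)$ and

$$\hat V=p(1-p)\ln^2\frac{p\det\sigma}{(1-p)x^2}.$$

The variance vanishes on the ellipsoid $|\sigma_{12}|^2=x(1-x/p)$, which passes through $\rho$.

The following informal account explains the $\ln^2m$ term. Measure the total spin $j$ and its component $j-k$ along the axis of $\rho$. Under $H_0$, the number of quanta $k$ has tail about $e^{-\kappa k}$. Rejecting $k>K$ therefore uses about $e^{-\kappa K}$ of the type I budget. To pay for this, the acceptance window for $j$ must widen, which adds about $\sqrt m\,e^{-\kappa K}$ to $\ln\beta$. On the ellipsoid, each accepted quantum multiplies $\beta$ by about $m$. Keeping the first cost polylogarithmic forces $K\approx\ln m/(2\kappa)$, and the second cost is then $K\ln m$.

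### 3.3 Qudit QUHT

Assume $b\ge2$. Let $P_\lambda$ be the Schur–Weyl projectors on $(\operatorname{supp}\rho)^{\otimes m}$, indexed by partitions $\lambda$ of $m$ with at most $d$ parts. They commute with the $Q_\mu$. Define the *excess energy* of a joint outcome by

$$E=\ln(p^\lambda/p^\mu),$$

and let $g=\sum_{a<a'}d_ad_{a'}$.

**Lemma 2 (Energy Concentration).** *Every possible outcome satisfies $\|\lambda-\mu\|_1\le2E/\kappa$. For every $\lambda$ and $t\ge1$,*

$$\Pr[E>t\mid\lambda]\le(1+t/\kappa)^g\,e^{1-t}.$$

For a constant $C_0=C_0(\rho,\alpha)$, set

$$\delta_m=\frac{\ln m\,\ln\ln m}{\sqrt m},\qquad t_m=\tfrac12\ln m+g\ln\ln m,\qquad r_m=\sqrt q+C_0\delta_m .$$

Our rule rejects if any copy lies outside $\operatorname{supp}\rho$. Otherwise it accepts exactly when

$$E\le t_m\quad\text{and}\quad\|z(\lambda)\|+\delta_mE\le r_m.\tag{2}$$

**Theorem 2 (General Alternatives).** *For suitable $C_0$ and all large $m$, the rule (2) has $\alpha(M_m)\le\alpha$. For every $\omega$, uniformly on $\mathcal D_\omega$,*

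$$-O(\ln m)\le R_m(M_m,\sigma)\le\frac{\ln^2m}{2\kappa}\Big[1-\kappa\sqrt{\hat V}\ln\ln m\Big]_++O(\ln m\ln\ln m).$$

### 3.4 Converse Results

The next two theorems allow arbitrary entangled measurements.

**Theorem 3 (Second-Order Converse).** *Let $\alpha(M_m)\le\alpha$, and suppose that $\limsup_m\bar R_m(M_m,\sigma)/\sqrt m\le0$ for every $\sigma\in\mathcal C_\omega$. Then*

$$\liminf_{m\to\infty}\bar R_m(M_m,\sigma)/\sqrt m\ge0$$

*for every $\sigma$ whose compression to $\operatorname{supp}\rho$ is positive definite.*

In particular, $q$ cannot be lowered. An improvement of order $\sqrt m$ on one orbit must be paid for on another.

**Theorem 4 (Third-Order Term).** *Let $b\ge2$ and $0<\omega<p_d$.*

*(a) The minimax regret satisfies*

$$\inf_{M:\,\alpha(M)\le\alpha}\ \sup_{\sigma\in\mathcal D_\omega}R_m(M,\sigma)=\frac{\ln^2m}{2\kappa}+O(\ln m\ln\ln m).$$

*(b) There is a fixed $\sigma_0\in\mathcal D_\omega$ with the following property. If $\alpha(M)\le\alpha$ and $R_m(M,\cdot)\le\Lambda$ on $\mathcal C_\omega$, where $\ln m\le\Lambda\le\sqrt m$, then*

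$$\bar R_m(M,\sigma_0)\ge\frac{\ln m}{\kappa}\ln\frac{\sqrt m}{\Lambda}-O(\ln m\ln\ln m).$$

*For each $\zeta\in(0,\frac12)$, this bound is attained with $\Lambda$ of order $m^\zeta$.*

## 4 Discussion

A state of rank $d$ has $d^2-1$ parameters on its support, but only $\nu$ of them are paid for at order $\sqrt m$. For a simple spectrum $\nu=d-1$, as for Hoeffding's test on $d$ letters [8]. For the maximally mixed state $\nu=d^2-1$. The formal value $\nu=0$ for a pure state agrees with the exact formula $\beta=F(\rho,\sigma)^m$ of [9], where $F$ is the fidelity.

The remaining parameters are the coherences between distinct eigenspaces, and they are paid for at order $\ln^2m$. By Theorem 1, this cost disappears when the alternatives commute with $\rho$. By Theorem 2, it is confined to a shrinking neighborhood of $\{\hat V=0\}$. Its coefficient diverges as two eigenvalues merge, which is also where $\nu$ jumps. Our estimates are not uniform across this transition.

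In our notation, the statistic of [10] is $mD_{KL}(\lambda/m\|p)+E$. It gives the two kinds of fluctuation comparable weight. Rule (2) instead spends only a vanishing part of the type I budget on $E$.

We have not treated alternatives whose compression to $\operatorname{supp}\rho$ is singular. The corresponding expansion for the two-sample problem of [9], known classically to second order [21], is also left open.

## Appendix A: Proofs

Throughout, $m$ is sufficiently large. For the finitely many smaller values, use the rule $M=I$.

**Reduction to full rank.** The rules we construct see only $\Pi\sigma\Pi$. In the converses we first average the rule over $G$. This preserves $\alpha(M)$, and the new regret is at most the old $\bar R_m$. The averaged rule commutes with $\Pi^{\otimes m}$, which is the average over $\phi$ of $(\Pi+e^{i\phi}(I-\Pi))^{\otimes m}$. Compressing it to $\Pi^{\otimes m}$ therefore preserves $\alpha(M)$ and does not increase $\beta$. We may thus assume that $\rho$ has full rank, provided we allow $\operatorname{Tr}\sigma\le1$.

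**Representation theory.** Let $(\pi_\lambda,\mathcal U_\lambda)$ be the irreducible representation of $GL(\mathcal H)$ with highest weight $\lambda$, and let $f_\lambda$ be its multiplicity in $\mathcal H^{\otimes m}$. Let $\mathcal W_\mu$ be the irreducible representation of $G$ with highest weight $\mu$. We use the following standard facts; see [22] and [10, Lemma 7].

- **(F1)** There are at most $(m+1)^d$ labels of either kind. Both $\dim\mathcal U_\lambda$ and $\dim\mathcal W_\mu$ are at most $(m+1)^{d^2}$. Also $f_\lambda\ge(m+1)^{-d^2}e^{mH(\lambda/m)}$, where $H$ is the Shannon entropy.
- **(F2)** If $X>0$ has eigenvalues $x_1\ge\dots\ge x_d$, the largest eigenvalue of $\pi_\lambda(X)$ is $x^\lambda$. On $\mathcal W_\mu$, the largest eigenvalue of $S$ is $s^\mu$, and $\rho$ acts as the scalar $p^\mu$.
- **(F3)** Let $\mathfrak n=\bigoplus_{a<a'}\operatorname{Hom}(\mathcal H_a,\mathcal H_{a'})$, of dimension $g$. As a $G$-module, $\mathcal U_\lambda$ contains $\mathcal W_\lambda$ and, by the Poincaré–Birkhoff–Witt theorem, is a quotient of $\operatorname{Sym}(\mathfrak n)\otimes\mathcal W_\lambda$.
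- **(F4)** For a finite-dimensional $G$-module $\mathcal X$, every highest weight in $\mathcal X\otimes\mathcal W_\lambda$ is $\lambda$ plus a weight of $\mathcal X$.

**A likelihood identity.** The blocks of $S$ are Schur complements, so $\omega\le s_i\le1$ and $\hat V=O(1)$ on $\mathcal D_\omega$. Define

$$y_i=\sqrt{p_i}\,\big(\ln(s_i/p_i)+\hat D\big).$$

Then $y\in\mathcal K$ and $\|y\|^2=\hat V$. For any vector $\mu$ with sum $m$,

$$s^\mu/p^\mu=\exp\big(-m\hat D+\sqrt m\,\langle z(\mu),y\rangle\big).\tag{3}$$

Finally, put $\Phi(r)=\Pr[(\chi_\nu^2)^{1/2}\le r]$. This function is Lipschitz, with $\Phi(\sqrt q)=1-\alpha$ and $\Phi'(\sqrt q)>0$.

### A.1 Proof of Lemma 1

Write $\mu^a$ for block $a$ of $\mu$. Counting the copies in each eigenspace and applying Schur–Weyl duality within each gives

$$\Pr(\mu)=m!\,p^\mu\prod_a\frac{f_{\mu^a}\dim\mathcal W_{\mu^a}}{|\mu^a|!}.$$

Obtain $l$ from $\mu$ by adding $(d_a-1,\dots,1,0)$ to block $a$. Its sum is $m'=m+g_0$, where $g_0=\sum_a\binom{d_a}2$. The Frobenius and Weyl dimension formulas give

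$$\Pr(\mu)=c_m\,w(l)\,\frac{p^l}{\prod_il_i!},$$

with $c_m$ independent of $\mu$.

Thus $l$ is a multinomial$(m',p)$ vector, reweighted by $w$ and restricted to be decreasing within blocks. Let $Z$ be the unweighted multinomial vector, standardized as in the definition of $z$ with $m'$ in place of $m$. Since $p$ is constant on blocks, the standardized $l$ belongs to $A$ with probability

$$\frac{\mathbb E[w(Z)1_{A\cap\mathcal K}(Z)]}{\mathbb E[w(Z)]/\prod_ad_a!}.$$

The denominator is a polynomial moment of a normalized sum of bounded i.i.d. vectors. All cumulants of order at least three are $O(m^{-1/2})$, so it equals its Gaussian value up to $O(m^{-1/2})$.

For the numerator, Stirling's formula gives

$$\Pr[Z=z]=v_m\varphi(z)\big(1+O(m^{-1/2})\big)$$

uniformly on bounded sets of lattice points. Here $\varphi$ is the standard Gaussian density on $\mathcal Z$, and $v_m$ is the volume of a lattice cell, whose diameter is $O(m^{-1/2})$. The $\varepsilon$-neighborhood of the boundary of a convex subset of a fixed ball has volume $O(\varepsilon)$. The numerator is therefore a Riemann sum with error $O(m^{-1/2})$. The same volume bound covers the $O(m^{-1/2})$ difference between the standardized $l$ and $z(\mu)$.

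Lastly, $w$ is homogeneous of degree $2g_0$ and $\mathcal K$ is a cone of dimension $d-1$. The radial density of $\Gamma$ is thus proportional to $r^{d-2+2g_0}e^{-r^2/2}$, and $d-1+2g_0=\nu$. ∎

### A.2 Proof of Lemma 2

By (F3) and (F4), $\mu-\lambda$ is a weight of some $\operatorname{Sym}^k(\mathfrak n)$. It is therefore a sum of $k$ vectors $e_j-e_i$, each with $p_j\le e^{-\kappa}p_i$. Hence $\|\lambda-\mu\|_1\le2k$ and $E\ge k\kappa$.

Given $\lambda$, the state on $\mathcal U_\lambda$ is proportional to $e^{-E}$. For $0<\theta\le1$, (F3) gives

$$\mathbb E\big[e^{(1-\theta)E}\,\big|\,\lambda\big]=\frac{\operatorname{Tr}_{\mathcal U_\lambda}e^{-\theta E}}{\operatorname{Tr}_{\mathcal U_\lambda}e^{-E}}\le\frac{(1-e^{-\theta\kappa})^{-g}\dim\mathcal W_\lambda}{\dim\mathcal W_\lambda}\le\Big(1+\frac1{\theta\kappa}\Big)^g .$$

Apply Markov's inequality with $\theta=1/t$. ∎

In particular, outside an event of probability $O(m^{-1/2})$, we have $E\le\ln m$ and $\|z(\lambda)-z(\mu)\|=O(\ln m/\sqrt m)$. Together with Lemma 1, this gives

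$$\Pr[\|z(\lambda)\|\le r]=\Phi(r)+O(\ln m/\sqrt m)\tag{4}$$

uniformly for $r$ bounded above.

### A.3 Proof of Theorem 1

Accept when $\|z(\mu)\|\le\sqrt q+C/\sqrt m$. By Lemma 1, the type I error is at most $\alpha$ for a large enough constant $C$.

In both cases of the theorem, $\Pi\sigma\Pi=S$. By (F2),

$$\operatorname{Tr}[Q_\mu S^{\otimes m}]\le\Pr(\mu)\,s^\mu/p^\mu .$$

Summing over accepted labels and using (3) with Cauchy–Schwarz gives $R_m\le C\sqrt{\hat V}$. ∎

### A.4 Proof of Theorem 2

**Type I error.** Lemma 2 gives $\Pr[E>t_m]=O(m^{-1/2})$. For the second condition in (2), split the ball of radius $r_m$ into the shells

$$r_m-j\delta_m<\|z(\lambda)\|\le r_m-(j-1)\delta_m,\qquad j\ge1 .$$

By (4), each shell has probability $O(\delta_m)$. On shell $j$, a violation requires $E>j-1$, and these conditional probabilities are summable by Lemma 2. Hence

$$\alpha(M_m)\le1-\Phi(r_m)+C_1\delta_m,$$

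where $C_1$ is independent of $C_0$ once $r_m\le\sqrt q+1$. Choose $C_0=2C_1/\Phi'(\sqrt q)$.

**Upper bound on the regret.** Put $u=\ln m/\kappa$ and $X=\sigma^{1/2}\rho^u\sigma^{1/2}$. On $\mathcal U_\lambda$ we have $e^{-uE}=p^{-u\lambda}\pi_\lambda(\rho^u)$. Using $1\{E\le t\}\le e^{u(t-E)}$ and (F2), with $\lambda_{d+1}=0$,

$$\operatorname{Tr}\big[1\{E\le t\}\,\pi_\lambda(\sigma)\big]\le e^{ut}p^{-u\lambda}\dim\mathcal U_\lambda\prod_{k=1}^d\|{\wedge^k}X\|_\infty^{\lambda_k-\lambda_{k+1}}.\tag{5}$$

Let $\Theta_k$ project onto the top eigenspace of $\wedge^k\rho$. Every other eigenvalue is smaller by a factor of at least $e^\kappa$, so

$$\wedge^k\rho^u\le(p_1\cdots p_k)^u\,(\Theta_k+m^{-1}I).$$

Suppose index $k$ occupies position $j$ in block $a$. The range of $\Theta_k$ is then the wedge of the top exterior power of $\mathcal H_1\oplus\dots\oplus\mathcal H_{a-1}$ with $\wedge^j\mathcal H_a$. Since $L^\dagger$ is block upper unitriangular, $\wedge^kL^\dagger$ fixes this range pointwise. Therefore

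$$\Theta_k(\wedge^k\sigma)\Theta_k=\Theta_k(\wedge^kS)\Theta_k,$$

and this operator has norm $s_1\cdots s_k$. Using $\|{\wedge^k}\sigma\|_\infty\le1$ and $s_i\ge\omega$, we obtain

$$\|{\wedge^k}X\|_\infty\le(p_1\cdots p_k)^u\,s_1\cdots s_k\,(1+\omega^{-d}/m).$$

The right side of (5) is thus at most $e^{\omega^{-d}}e^{ut}s^\lambda\dim\mathcal U_\lambda$.

For $\|z(\lambda)\|\le r_m$, the rule accepts when $E\le t(\lambda)$, where

$$t(\lambda)=\min\{t_m,\ (r_m-\|z(\lambda)\|)/\delta_m\}.$$

Since $f_\lambda p^\lambda\le\Pr(\lambda)\le1$, (F1) and (3) give

$$\ln\beta+m\hat D\le\max_{\|z(\lambda)\|\le r_m}\Big\{\sqrt{m\hat V}\,\|z(\lambda)\|+u\,t(\lambda)\Big\}+O(\ln m).$$

Substituting $\|z(\lambda)\|\le r_m-\delta_mt(\lambda)$ and $0\le t(\lambda)\le t_m$ yields

$$R_m\le\sqrt{m\hat V}\,(r_m-\sqrt q)+\frac{t_m\ln m}{\kappa}\Big[1-\kappa\sqrt{\hat V}\ln\ln m\Big]_++O(\ln m).\tag{6}$$

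The stated upper bound follows.

**Lower bound on the regret.** Let $\xi=y/\|y\|$, or $\xi=0$ if $y=0$. The vector with entries

$$mp_i+\sqrt{mp_i}\,\big(\sqrt q-m^{-1/2}\ln m\big)\,\xi_i$$

is positive and nonincreasing, with sum $m$. Round its entries down, then add one to the first few, to obtain a partition $\lambda$ of $m$. It satisfies $\|z(\lambda)\|\le\sqrt q$ and $\sqrt m\langle z(\lambda),y\rangle\ge\sqrt{m\hat Vq}-O(\ln m)$.

Take the highest weight vector of $\mathcal U_\lambda$ in the eigenbasis of $S$ ordered as $s_1,\dots,s_d$. It has $E=0$, so it is accepted, and it is fixed by $\pi_\lambda(L^\dagger)$. Hence $\beta\ge f_\lambda s^\lambda$. By (F1) and $mD_{KL}(\lambda/m\|p)\le\|z(\lambda)\|^2$, we have $f_\lambda p^\lambda\ge(m+1)^{-d^2}e^{-q}$. Now (3) gives $R_m\ge-O(\ln m)$. ∎

### A.5 Generic Converse Result

Let $M$ be $G$-invariant with $\alpha(M)\le\alpha$. Put $a_\mu=\operatorname{Tr}[MQ_\mu\rho^{\otimes m}]$, so that $a_\mu\le\Pr(\mu)$ and $\sum_\mu a_\mu\ge1-\alpha$. Write $L^{\otimes m}=\sum_{x\ge0}L_x$, a finite sum in which $\rho^{\otimes m}L_x=e^{-x}L_x\rho^{\otimes m}$. Triangularity of $L$ gives $L_0=I$.

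**Lemma 3.** *For such a rule,*

$$\beta(M,\sigma)=\sum_x\operatorname{Tr}[ML_xS^{\otimes m}L_x^\dagger],\tag{7}$$

$$e^{R_m(M,\sigma)}\ge(m+1)^{-d^2}\sum_\mu a_\mu\exp\Big(\sqrt m\,\big(\langle z(\mu),y\rangle-\sqrt q\,\|y\|\big)\Big).\tag{8}$$

*Proof.* For real $\phi$, conjugation by $(\rho^{i\phi})^{\otimes m}$ fixes $M$ and $S^{\otimes m}$, and multiplies $L_x$ by $e^{-ix\phi}$. All cross terms therefore vanish, which proves (7).

Keep only the term $x=0$. On the range of $Q_\mu$, Schur's lemma shows that $M$ acts as the identity on the factor $\mathcal W_\mu$. Thus, by (F2),

$$\operatorname{Tr}[MQ_\mu S^{\otimes m}]=a_\mu\frac{\operatorname{Tr}_{\mathcal W_\mu}S}{p^\mu\dim\mathcal W_\mu}\ge(m+1)^{-d^2}a_\mu\frac{s^\mu}{p^\mu}.$$

Sum over $\mu$ and apply (3). ∎

For a unit vector $\xi\in\mathcal K$, let $\sigma_\xi$ be the diagonal state with entries proportional to $p_i\exp(\theta\xi_i/\sqrt{p_i})$. It has $y=\theta\xi$. Fix $\theta>0$ so small that every $\sigma_\xi$ lies in $\mathcal C_\omega$.

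### A.6 Proof of Theorem 3

Average the rules over $G$. Suppose that some $\sigma$, with associated vector $y$, has $R_m\le-2c\sqrt m$ along a subsequence, where $c>0$. Define the convex set

$$A=\{z\in\mathcal K:\|z\|\le\sqrt q,\ \langle z,y\rangle>\sqrt q\,\|y\|-c\}.$$

Since $y\in\mathcal K$, this set has nonempty interior in $\mathcal Z$, so $\Gamma(A)>0$. By (8), the sum of $a_\mu$ over $z(\mu)\in A$ tends to zero along the subsequence.

Given $0<\varepsilon<1$, choose finitely many unit vectors $\xi\in\mathcal K$ such that $\max_\xi\langle z,\xi\rangle\ge(1-\varepsilon)\|z\|$ on $\mathcal K$. Apply (8) and the hypothesis to each $\sigma_\xi$. The sum of $a_\mu$ over $\|z(\mu)\|>(\sqrt q+\varepsilon)/(1-\varepsilon)$ then tends to zero.

Lemma 1 now gives

$$1-\alpha\le\Phi\Big(\frac{\sqrt q+\varepsilon}{1-\varepsilon}\Big)-\Gamma(A).$$

Letting $\varepsilon\to0$ contradicts $\Phi(\sqrt q)=1-\alpha$. ∎

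### A.7 Proof of Theorem 4

We first prove the lower bound in (b). Average $M$ over $G$. The hypothesis is preserved because $\mathcal C_\omega$ is $G$-invariant. Write $\rho_m=\rho^{\otimes m}$.

**Step 1: the rule accepts almost all of a central region.** For $z(\mu)\ne0$, apply (8) to $\sigma_\xi$ with $\xi=z(\mu)/\|z(\mu)\|$. This gives

$$a_\mu\le(m+1)^{d^2}\exp\big(\Lambda-\theta\sqrt m\,(\|z(\mu)\|-\sqrt q)\big).$$

Let $r=\sqrt q+C\Lambda/\sqrt m$. Since $\Lambda\ge\ln m$, a large enough constant $C$ makes the sum of $a_\mu$ over $\|z(\mu)\|>r$ at most $1/m$. Let $Q$ project onto $\|z(\mu)\|\le r$. By Lemma 1,

$$\operatorname{Tr}[(I-M)Q\rho_m]\le\Phi(r)+O(m^{-1/2})-(1-\alpha-1/m)=O(\Lambda/\sqrt m).$$

Let $B$ project onto $\|z(\lambda)\|\le\sqrt q/2$. The operators $B$, $Q$ and $\rho_m$ commute. The estimate preceding (4) gives $\operatorname{Tr}[B(I-Q)\rho_m]=O(m^{-1/2})$. Consequently, for a constant $C_2$,

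$$\operatorname{Tr}[(I-M)B\rho_m]\le\eta:=C_2\Lambda/\sqrt m.\tag{9}$$

By (4), $\operatorname{Tr}[B\rho_m]\to3c_0$, where $c_0=\Phi(\sqrt q/2)/3>0$.

**Step 2: the hard alternative.** Choose eigenvectors $|i\rangle,|j\rangle$ of $\rho$ with $p_j=e^{-\kappa}p_i$. Set

$$L=I+\varepsilon|j\rangle\langle i|,\qquad \sigma_0=\frac{L\rho L^\dagger}{1+\varepsilon^2p_i},$$

with $\varepsilon>0$ fixed so small that $\sigma_0\in\mathcal D_\omega$. This state has $S=\rho/(1+\varepsilon^2p_i)$, $\hat D=\ln(1+\varepsilon^2p_i)$ and $\hat V=0$.

Let $J$ be the sum of $|j\rangle\langle i|$ over the $m$ copies. Then $L^{\otimes m}=e^{\varepsilon J}$ and $\rho_mJ=e^{-\kappa}J\rho_m$. Equation (7) becomes

$$e^{R_m(M,\sigma_0)}=\sum_{k\ge0}\frac{\varepsilon^{2k}}{(k!)^2}\operatorname{Tr}[MJ^k\rho_mJ^{\dagger k}].\tag{10}$$

**Step 3: one term is large.** Take $k=\lfloor\kappa^{-1}\ln(c_0/\eta)\rfloor$. If $k<1$, then $\ln(\sqrt m/\Lambda)=O(1)$, and the zeroth term of (10), which is at least $1-\alpha$, proves the claim. Assume therefore that $k\ge1$, and note that $k=O(\ln m)$.

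The operator $N=[J^\dagger,J]$ counts the copies in $|i\rangle$ minus those in $|j\rangle$. Put $\gamma=(p_i-p_j)/2$, and let $Y$ project onto the intersection of $\{N\ge\gamma m\}$ with the range of $B$. Since $N$ and $B$ commute, the law of large numbers gives $\operatorname{Tr}[Y\rho_m]\ge2c_0$.

We have $J^\dagger J=JJ^\dagger+N\ge N$, and $J$ lowers $N$ by two. Hence

$$J^{\dagger k}J^k\ge(\gamma m-2k)^k\quad\text{on the range of }Y.$$

The operators $J^{\dagger k}J^k$, $Y$ and $\rho_m$ commute, and $J$ commutes with $B$. Therefore

$$T=J^k(J^{\dagger k}J^k)^{-1/2}Y$$

is a partial isometry with $T^\dagger T=Y$, $TT^\dagger\le B$ and $\rho_mT=e^{-k\kappa}T\rho_m$.

Set $\tau=T\rho_mT^\dagger$. The preceding relations give

$$\operatorname{Tr}\tau\ge2c_0,\qquad \tau=e^{k\kappa}\rho_mTT^\dagger\le e^{k\kappa}B\rho_m,\qquad J^k\rho_mJ^{\dagger k}\ge(\gamma m-2k)^k\,\tau .$$

By (9) and the choice of $k$,

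$$\operatorname{Tr}[M\tau]\ge2c_0-e^{k\kappa}\eta\ge c_0 .$$

The $k$-th term of (10) now yields

$$R_m(M,\sigma_0)\ge k\ln\big(\varepsilon^2(\gamma m-2k)\big)-2\ln k!+\ln c_0=k\ln m-O(\ln m\ln\ln m).$$

Since $k=\kappa^{-1}\ln(\sqrt m/\Lambda)+O(1)$, this is the lower bound in (b).

**Step 4: attainment in (b).** Use rule (2) with

$$t_m=(\tfrac12-\zeta)\ln m+g\ln\ln m,\qquad r_m=\sqrt q+C_0m^{\zeta-1/2}.$$

The type I analysis of Appendix A.4 applies with $C_1m^{\zeta-1/2}$ in place of $C_1\delta_m$. Inequality (6) then gives regret $O(m^\zeta)$ on $\mathcal D_\omega$. At $\sigma_0$ it gives regret at most $(\frac12-\zeta)\kappa^{-1}\ln^2m+O(\ln m\ln\ln m)$.

**Step 5: part (a).** Theorem 2 supplies the upper bound. For the lower bound, take $\Lambda=\kappa^{-1}\ln^2m$. Either the regret exceeds $\Lambda$ somewhere on $\mathcal C_\omega$, or (b) gives regret at least

$$\frac{\ln^2m}{2\kappa}-O(\ln m\ln\ln m)$$

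at some point of the orbit of $\sigma_0$, which lies in $\mathcal D_\omega$. ∎
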